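# Second-order properties of backfitting estimators for semiparametric additive models with dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Opsomer and Ruppert (1999) gave the orders of the bias and variance of the local linear backfitting estimator in a semiparametric additive model. We find the leading bias and the limit distribution for any fixed number of nonparametric terms. The covariates in those terms must have positive continuous marginal densities on intervals, square integrable pairwise densities and no exact concurvity, but they may be strongly dependent. Under further smoothness and moment conditions we obtain the second-order terms of the variance. One is a boundary term of order $h/n$, which is missing from the published formula even for a single nonparametric term. When it is present in every component, the optimal bandwidths are of order $n^{-1/2}$ and can be estimated from the covariates alone. With somewhat more smoothness and bandwidths of a common order, backfitting with a twiced smoother needs no undersmoothing and reduces the second-order mean squared error from $n^{-3/2}$ to $n^{-16/9}$.

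Key Words: local linear regression, boundary effects, bandwidth selection, twicing, partially linear model.

## 1 Introduction

Backfitting (Buja *et al.* (1989), Hastie and Tibshirani (1990)) builds a multivariate regression fit out of univariate smoothers. It applies without change when some covariates enter linearly, as in the *semiparametric additive model*

$$Y=\alpha+X^T\beta+\sum_{d=1}^D m_d(Z_d)+\varepsilon,\qquad X\in\mathbb R^P. \tag{1}$$

We regard $\beta$ as the parameter of interest and the functions $m_d$ as nuisance parameters.

For $D=1$, Rice (1986) and Speckman (1988) showed that the backfitting estimator of $\beta$ is too biased at the usual amount of smoothing. Opsomer and Ruppert (1999), henceforth OR, proposed local linear backfitting with bandwidths $h\propto n^r$, $-1<r<-1/4$. For $D=1$ they gave the leading bias and variance, with a variance remainder $O_p(h^2/n+1/(n^2h))$. For $D>1$ their theorem gives orders only, and it presupposes that the additive smoother exists. The sufficient condition for existence in Opsomer and Ruppert (1997), with $D=2$, is $\sup|f_{12}/(f_1f_2)-1|<1$, a strong restriction on dependence. OR also noted that, without explicit bandwidth-dependent variance terms, their theory could not supply a plug-in bandwidth.

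Later work on ordinary backfitting includes Opsomer (2000), Xia (2009) for two Nadaraya–Watson smoothers, and Lee *et al.* (2010) for quantile models. These papers concern the nonparametric components. Efficient estimation of $\beta$ has been obtained by other methods. Li (2000) used series, and Liang *et al.* (2008) used a profile estimator. Yu *et al.* (2011) derived the information bound and attained it by profiling with the smooth backfitting of Mammen *et al.* (1999). Their result assumes positive, continuously differentiable pairwise densities, a twice differentiable additive projection of $X$, and $-1/2<r\le-1/5$. The closest second-order result is that of Linton (1995), who expanded the mean squared error of a Speckman-type estimator with one nonparametric term.

This article returns to the estimator of OR and strengthens their theorems in three ways.

1. For every fixed $D$ we prove existence, compute the leading bias and establish asymptotic normality with the efficient variance. Near independence is not needed, and neither is any smoothness of the relation between $X$ and $Z$.
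2. When the additive projection of $X$ and the marginal densities are smooth, we compute the second-order variance. The remainder stated by OR turns out to be incorrect in general. The corrected expansion gives explicit optimal bandwidths, provided the boundary terms do not vanish.
3. Under stronger smoothness we give a backfitting estimator for which the admissible range is $-1<r<-1/8$, together with its second-order mean squared error.

Section 2 states the asymptotic results, Section 3 treats bandwidth selection, and Section 4 gives two examples. The Appendix contains the proofs.

## 2 Asymptotic Properties

We observe $n$ independent copies of $(X,Z,Y)$ from (1), with $\mathrm E(\varepsilon|X,Z)=0$ and $\mathrm{var}(\varepsilon|X,Z)=\sigma^2>0$. Bold letters denote data arrays with $n$ rows, and $J=I-\mathbf 1\mathbf 1^T/n$. We write $\mu_2=\int u^2K(u)\,du$, $R(\phi)=\int\phi^2$ and $\phi_h(u)=\phi(u/h)/h$.

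(AS.I) The kernel $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

(AS.II) Each $Z_d$ takes values in $[0,1]$ and has a continuous positive density $f_d$ there. Each pair $(Z_d,Z_k)$, $d\ne k$, has a square integrable density. If centered square integrable functions satisfy $\sum_du_d(Z_d)=0$ a.s., then every $u_d(Z_d)=0$ a.s.

Under (AS.II) the additive functions form a closed subspace of $L^2$ (Section A.1). A square integrable $X$ therefore has a unique decomposition

$$X=\mathrm EX+\sum_{d=1}^Dg_d(Z_d)+V,\qquad \mathrm Eg_d(Z_d)=0,\quad \mathrm E(V|Z_d)=0\ \text{ for all } d. \tag{2}$$

(AS.III) $\mathrm E|X|^2<\infty$, and $\Sigma=\mathrm E(VV^T)$ is positive definite.

(AS.IV) The vector $(h_1,\dots,h_D)$ lies in a nonrandom set $\mathcal H_n$ of at most $n$ elements. Uniformly over this set, $h_d\to0$ and $nh_d/\log n\to\infty$.

**All $O_p$ and $o_p$ statements are uniform over $\mathcal H_n$.** A single bandwidth sequence is the case $|\mathcal H_n|=1$. The second-order results use two more assumptions.

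(AS.V) Each $f_d$ is Lipschitz, each $g_d$ is continuously differentiable on $[0,1]$, and each $\mathrm E(|V|^4|Z_d)$ is bounded.

(AS.VI) $|\mathcal H_n|=n^{o(1)}$, and $n^{-1+\gamma}\le h_d\le n^{-\gamma}$ on $\mathcal H_n$ for some $\gamma>0$.

Variances are compared with

$$\Omega_n=\sigma^2(\mathbf V^TJ\mathbf V)^{-1},$$

which is free of the bandwidths. Under (AS.V), $\Omega_n=\sigma^2\Sigma^{-1}/n+O_p(n^{-3/2})$.

### 2.1 One Nonparametric Term

Let $D=1$ and drop the index $d$. Put $p(u)=(1,u)^T$, $q(u)=K(u)p(u)$ and $e_1=(1,0)^T$. The local linear smoother matrix has entries

$$S_{ij}=\frac1n e_1^T\hat N(Z_i)^{-1}q_h(Z_j-Z_i),\qquad \hat N(x)=\frac1n\sum_{l=1}^n(Kpp^T)_h(Z_l-x),$$

and the backfitting estimator is $\hat\beta=\{\mathbf X^TJ(I-S)\mathbf X\}^{-1}\mathbf X^TJ(I-S)\mathbf Y$.

Its variance depends on $S^T\mathbf X$. The rows of $S$ sum to one, but the columns do not, and two functions describe the discrepancy. With $K_1(u)=uK(u)$ and $N_a=\int_{-a}^\infty Kpp^T$, they are

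$$L=K-K*K+\mu_2^{-1}K_1*K_1,\qquad B(t)=\int_0^\infty e_1^TN_a^{-1}q(t-a)\,da-1\quad(t\ge0).$$

The kernel $L$ accounts for the randomness of the design. The function $B$, which is Lipschitz and vanishes for $t\ge2$, accounts for the boundary. Define

$$\begin{aligned}\Phi&=R(K)\int_0^1\mathrm E(VV^T|Z=z)\,dz+R(L)\int_0^1g(z)g(z)^Tdz,\\ \Psi&=R(B)\{f(0)g(0)g(0)^T+f(1)g(1)g(1)^T\}.\end{aligned}\tag{3}$$

**Theorem 2.1** *If $D=1$ and (AS.I)–(AS.VI) hold, then*

$$\mathrm{var}(\hat\beta|\mathbf X,\mathbf Z)=\Omega_n+\frac{\sigma^2}{n}\Sigma^{-1}\Big(\frac{\Phi}{nh}+h\Psi\Big)\Sigma^{-1}+o_p\Big(\frac1{n^2h}+\frac hn\Big).$$

*Moreover, $R(B)\ge3\mu_2^2/32>0$ for every kernel satisfying (AS.I).*

Thus $\Psi\ne0$ unless $\mathrm E(X|Z=z)=\mathrm EX$ at both endpoints. If $\Psi\neq0$ and $h\propto n^r$ with $-1/2<r<0$, the conditional variance differs from $\sigma^2\Sigma^{-1}/n$ by a term of exact order $h/n$. This exceeds the remainder in Theorem 2.1 of OR, whose approximation of $\mathbf X^TSS^T\mathbf X$ uses the interior form of the smoother throughout. Their leading terms are unaffected.

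### 2.2 Extension to Several Nonparametric Terms

Let $S_d$ be the local linear smoother for $Z_d$ with bandwidth $h_d$. The estimator of OR solves

$$\mathbf X^TJ\Big(\mathbf Y-\mathbf X\hat\beta-\sum_k\hat{\mathbf m}_k\Big)=0,\qquad \hat{\mathbf m}_d=JS_d\Big(\mathbf Y-\mathbf X\hat\beta-\sum_{k\ne d}\hat{\mathbf m}_k\Big),\quad d=1,\dots,D. \tag{4}$$

**Theorem 2.2** *Assume (AS.I)–(AS.IV). With probability tending to one, (4) has a unique solution for every element of $\mathcal H_n$, and $n\,\mathrm{var}(\hat\beta|\mathbf X,\mathbf Z)=\sigma^2\Sigma^{-1}+o_p(1)$. For bandwidths in $\mathcal H_n$ that are nonrandom or depend only on the covariates,*

$$\sqrt n\{\hat\beta-\mathrm E(\hat\beta|\mathbf X,\mathbf Z)\}\Rightarrow\mathcal N(0,\sigma^2\Sigma^{-1}).$$

*If every $m_d\in C^2[0,1]$, then*

$$\mathrm E(\hat\beta-\beta|\mathbf X,\mathbf Z)=-\frac{\mu_2}{2}\Sigma^{-1}\sum_dh_d^2\,\mathrm{cov}\{g_d(Z_d),m_d''(Z_d)\}+o_p\Big(\sum_dh_d^2\Big).$$

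*If the $m_d$ are only Hölder continuous with exponent $s\le1$, the bias is $O_p(\sum_dh_d^s)$.*

The following corollary is immediate.

**Corollary 2.1** *Assume (AS.I)–(AS.III), and let $h_d=t_dn^r$ with $t_d>0$ and $-1<r<0$.*

*(a) Suppose every $m_d\in C^2[0,1]$, and put $\theta=-\frac12\mu_2\Sigma^{-1}\sum_dt_d^2\,\mathrm{cov}(g_d,m_d'')$. The limit law of $\sqrt n(\hat\beta-\beta)$ is $\mathcal N(0,\sigma^2\Sigma^{-1})$ for $r<-1/4$ and $\mathcal N(\theta,\sigma^2\Sigma^{-1})$ for $r=-1/4$. If $r>-1/4$ and $\theta\ne0$, then $\hat\beta$ is not $\sqrt n$-consistent.*

*(b) If the $m_d$ are Hölder continuous with exponent $s\in(1/2,1]$, the centered normal limit holds for $r<-1/(2s)$.*

For normal errors, $\sigma^2\Sigma^{-1}$ is the semiparametric efficiency bound (Yu *et al.* (2011), Theorem 1).

Let $\Phi_d$ and $\Psi_d$ be the matrices (3) formed from $f_d$, $g_d$ and $\mathrm E(VV^T|Z_d=z)$. The next theorem shows that the second-order contributions of the smoothers simply add, however strong the dependence allowed by (AS.II).

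**Theorem 2.3** *Under (AS.I)–(AS.VI),*

$$\mathrm{var}(\hat\beta|\mathbf X,\mathbf Z)=\Omega_n+\frac{\sigma^2}{n}\sum_{d=1}^D\Sigma^{-1}\Big(\frac{\Phi_d}{nh_d}+h_d\Psi_d\Big)\Sigma^{-1}+o_p\Big\{\sum_d\Big(\frac1{n^2h_d}+\frac{h_d}n\Big)\Big\}.$$

### 2.3 Backfitting Without Undersmoothing

Let $\tilde\beta$ solve (4) with each $S_d$ replaced by

$$\tilde S_d=I-(I-S_d)^T(I-S_d).$$

This is a symmetric form of twicing. For $D=1$, $\tilde\beta$ is the estimator of Speckman (1988). The connection between that estimator and twicing is classical (Hastie and Tibshirani (1990)), and Newey *et al.* (2004) studied the small bias produced by the twicing kernel $\tilde K=2K-K*K$. For $D>1$ we twice each univariate smoother separately, so that $\tilde\beta$ is still a backfitting estimator.

**Theorem 2.4** *Assume (AS.I)–(AS.VI), that every $g_d\in C^2[0,1]$, and that every $m_d$ has a Lipschitz second derivative. Put $h=\max_dh_d$ and $\tau=h^4+n^{-1}h^{-1/2}$, and suppose that $h/\min_dh_d$ is uniformly bounded. Then $\tilde\beta$ exists and is unique with probability tending to one, and*

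$$\mathrm E(\tilde\beta-\beta|\mathbf X,\mathbf Z)=\frac{\mu_2^2}{4}\Sigma^{-1}\sum_dh_d^4\,\mathrm E\{g_d''(Z_d)m_d''(Z_d)\}+o_p(\tau),$$

$$\mathrm{var}(\tilde\beta|\mathbf X,\mathbf Z)=\Omega_n+\sum_d\frac{\sigma^2R(\tilde K)}{n^2h_d}\,\Sigma^{-1}\Big\{\int_0^1\mathrm E(VV^T|Z_d=z)\,dz\Big\}\Sigma^{-1}+o_p(\tau^2).$$

The bias is $o_p(n^{-1/2})$ for all $-1<r<-1/8$, including the usual $r=-1/5$. At $r=-2/9$ the conditional mean squared error matrix is $\Omega_n+O_p(n^{-16/9})$. This extends the rates of Linton (1995) to additive models.

## 3 Selecting the Bandwidths

Fix $c\ne0$, and let $\mathrm{MSE}$ denote the conditional mean squared error of $c^T\hat\beta$. Put

$$a_d=c^T\Sigma^{-1}\Phi_d\Sigma^{-1}c>0,\qquad b_d=c^T\Sigma^{-1}\Psi_d\Sigma^{-1}c,\qquad h_d^*=\Big(\frac{a_d}{nb_d}\Big)^{1/2}.$$

Let $\hat h$ minimize the exact conditional variance of $c^T\hat\beta$ over $\mathcal H_n$. This choice involves neither $\mathbf Y$ nor $\sigma^2$.

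**Corollary 3.1** *Assume (AS.I)–(AS.VI), and that $m_d\in C^2[0,1]$ and $b_d>0$ for every $d$. Suppose $\mathcal H_n$ contains a vector with $h_d/h_d^*\to1$ for all $d$. Then $\hat h_d/h_d^*\to1$ in probability, and the same holds for the minimizer of $\mathrm{MSE}$. Both $\mathrm{MSE}(\hat h)$ and $\min_{\mathcal H_n}\mathrm{MSE}$ equal*

$$c^T\Omega_nc+2\sigma^2n^{-3/2}\sum_d(a_db_d)^{1/2}+o_p(n^{-3/2}).$$

A suitable $\mathcal H_n$ is a product of geometric grids on $[n^{-1+\gamma},n^{-\gamma}]$ with ratio $1+1/\log n$, where $\gamma<1/2$.

The optimum balances two variance terms and does not depend on the $m_d$. The expansion of OR would instead suggest bandwidths of order $n^{-2/5}$. The exact variance is available from the transposed equations (12) below. Replacing the transposed smoother by the smoother itself, as OR do to speed up computation, would lose the boundary term.

Selectors that use the responses are also valid to first order.

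**Corollary 3.2** *Let the bandwidths be chosen from $\mathcal H_n$ by any data-dependent rule.*

*(a) Assume (AS.I)–(AS.VI) and that every $m_d\in C^2[0,1]$. If $\max_{\mathcal H_n}\max_dh_d=o(n^{-1/4})$, then $\sqrt n(\hat\beta-\beta)\Rightarrow\mathcal N(0,\sigma^2\Sigma^{-1})$.*

*(b) Under the conditions of Theorem 2.4, the same limit holds for $\tilde\beta$ if $\max_{\mathcal H_n}\max_dh_d=o(n^{-1/8})$.*

This covers the EBBS selector of OR and cross-validation, provided they search such a grid.

## 4 Two Examples

First take $X=\lambda Z+(1-\lambda)U$, where $0<\lambda<1$ and $Z,U$ are independent and uniform on $[0,1]$. This is the random-design version of the model simulated by OR. Here $g(z)=\lambda(z-1/2)$, so the boundary term is present and

$$h^*=\Big\{\frac{(1-\lambda)^2R(K)+\lambda^2R(L)}{6n\lambda^2R(B)}\Big\}^{1/2}.$$

Next let $(Z_1,Z_2)$ be uniform on the part of the unit square where $|z_1-z_2|\le1/4$. This design violates both the condition of Opsomer and Ruppert (1997) and the positivity condition of Yu *et al.* (2011). It satisfies (AS.II), because a relation $u_1+u_2=0$ forces both functions to be constant along a chain of overlapping squares on the diagonal.

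Let $X=Z_1+U$, with $U$ uniform and independent of $Z$. Then $g_2=0$. The bias has no $h_2^2$ term, although $X$ is in general correlated with $m_2''(Z_2)$.

## 5 Discussion

Under (AS.II), dependence among the nonparametric covariates enters the expansions only through the decomposition (2). The asymmetry of the local linear smoother is harmless to first order, but it determines the best second-order rate whenever the boundary terms are present.

Some of our conditions are stronger than those stated by OR. The kernel is nonnegative and Lipschitz, the marginal densities are bounded below on intervals, and $nh_d$ must grow faster than $\log n$. The results concern a fixed distribution and the solution of (4). We make no claim about minimax optimality or about a particular iteration for solving (4). Identifying the optimal bandwidths when some $b_d=0$ would require further terms of the expansion.

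## A Appendix: Proofs

### A.1 Preliminaries

For arrays with $n$ rows, write $\langle a,b\rangle=a^Tb/n$ and $\|a\|^2=\mathrm{tr}\langle a,a\rangle$. For smoothers and projections, $\|\cdot\|$ is the operator norm. A function of $Z_d$ is identified with its vector of sample values. The letter $C$ denotes a generic constant, and the index $d$ is dropped when only one coordinate is involved.

Put $\rho=\{\log n/(nh)\}^{1/2}$. Under (AS.VI), a quantity with (conditional) second moment $O(x^2)$ at each bandwidth is uniformly $O_p(n^\epsilon x)$ for every $\epsilon>0$, by Markov's inequality and a union bound. The factor $n^\epsilon$ is absorbed by any fixed positive power of $h$ or $\rho$. We use this without further comment.

**Population facts.** The following use of compactness goes back to Breiman and Friedman (1985); see also Mammen *et al.* (1999). By (AS.II), the operators $u\mapsto\mathrm E\{u(Z_k)|Z_d\}$, $k\ne d$, are Hilbert–Schmidt. On tuples of centered functions, $\mathrm E(\sum u_d)^2$ is thus the quadratic form of the identity plus a compact self-adjoint operator. The form is nonnegative and vanishes only at zero, so for some $\kappa>0$,

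$$\mathrm{var}\Big\{\sum_du_d(Z_d)\Big\}\ge\kappa\sum_d\mathrm{var}\{u_d(Z_d)\}. \tag{5}$$

This gives the closedness used in (2).

Divide $[0,1]$ into $\ell$ equal *coarse* cells, with $\ell$ a power of two. Conditional averaging over these cells converges strongly to the identity as $\ell\to\infty$. Compactness therefore gives numbers $\epsilon_\ell\to0$ such that, for $d\ne k$,

$$|\mathrm Ea(Z_d)b(Z_k)|\le\epsilon_\ell(\mathrm Ea^2\,\mathrm Eb^2)^{1/2} \tag{6}$$

whenever $b(Z_k)$ has mean zero on every coarse cell.

**Concentration.** Let $F_n$ and $F$ be the empirical and true laws of $Z_d$. Apply Bernstein's inequality to intervals with endpoints in $n^{-1}\mathbb Z$, and take a union bound. With probability tending to one, $|F_n-F|\le C\rho h$ on every interval of length at most $8h$, simultaneously over $\mathcal H_n$. Integration by parts gives

$$\Big|\int\phi\,d(F_n-F)\Big|\le C\rho h\,\mathrm{TV}(\phi) \tag{7}$$

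for every $\phi$ supported in such an interval, where TV is total variation. In particular, each such interval contains $O(nh)$ observations.

Next divide the range of $Z_d$ into $\nu_d$ equal *fine* cells, where $\nu_d$ is the least power of two with $1/\nu_d\le\rho_dh_d$. These partitions are nested. The largest value $\nu$ over $d$ and $\mathcal H_n$ satisfies $\nu\log n/n\to0$.

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4). For independent centered symmetric $k\times k$ matrices with $\|W_i\|\le b$ and $\|\sum\mathrm EW_i^2\|\le v$, it states that

$$\Pr\Big(\Big\|\sum W_i\Big\|\ge t\Big)\le2k\exp\{-t^2/(2v+2bt/3)\}.$$

Let $\varphi(Z)$ list the $L^2$-normalized indicators of the finest cells of all coordinates. Then $|\varphi|^2\le C\nu$ and $\|\mathrm E\varphi\varphi^T\|\le D$. The inequality applies to the centered matrices $\varphi\varphi^T/n$ with $b,v\le C\nu/n$. Hence, with probability tending to one,

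$$|\langle a,b\rangle-\mathrm Ea(Z_d)b(Z_k)|\le o(1)(\mathrm Ea^2\,\mathrm Eb^2)^{1/2} \tag{8}$$

for all fine step functions $a,b$ and all $d,k$, including $d=k$.

We work on the events (7) and (8). Let $\Pi_d$ and $\Lambda_d$ be the orthogonal projections of $\mathbb R^n$ onto the fine and coarse step functions of $Z_d$. Both commute with $J$.

**Entries of the smoothers.** Put $\omega=\rho+\sup_{|x-y|\le4h}|f(x)-f(y)|$, and call $z$ *interior* if $3h\le z\le1-3h$. By (7),

$$\hat N(x)=f(x)\int_{-x/h}^{(1-x)/h}Kpp^T+O(\omega)$$

uniformly on $[0,1]$, so $\hat N(x)^{-1}$ is bounded. The entries of $S$ and $\tilde S$ are therefore $O(1/(nh))$, and they vanish when $|Z_i-Z_j|>2h$. For interior $Z_j$,

$$S_{ij},\ S_{ji}=\frac{K_h(Z_i-Z_j)}{nf(Z_j)}+O\Big(\frac\omega{nh}\Big),\qquad \tilde S_{ij}=\frac{\tilde K_h(Z_i-Z_j)}{nf(Z_j)}+O\Big(\frac\omega{nh}\Big). \tag{9}$$

The second formula uses $\tilde S=S+S^T-S^TS$ and (7) for a product of two kernels.

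**Lemma A.1** *Let $G$ be $S$, $S^T$ or $\tilde S$, and let $\phi$ be a fixed function.*

*(i) $\|G\|\le C$ and $\|G-\Pi G\Pi\|\le C\rho$.*

*(ii) $\|(I-G)\phi\|=o_p(1)$ if $\mathrm E\phi^2<\infty$. It is $O(\omega+h^{1/2})$ if $\phi$ is Lipschitz.*

*(iii) $\|(I-S)\phi\|$ is $O(h^s)$ if $\phi$ is Hölder with exponent $s\le1$, and $o(h)$ if $\phi\in C^1$. If $\phi\in C^2$, then $\|(I-S)\phi+\mu_2h^2\phi''/2\|=o(h^2)$. The last bound is $O\{h^2(\omega+h^{1/2})\}$ if $\phi''$ is Lipschitz.*

*Proof.* The absolute row and column sums of $S$ are bounded, which bounds its norm. The function $e_1^T\hat N(x)^{-1}q_h(z-x)$ has Lipschitz constant $C/h^2$ in each argument. Moving both arguments to the midpoints of their fine cells changes $O(nh)$ entries per row and column, each by $O(\rho/(nh))$. The resulting matrix is unchanged by multiplication by $\Pi$ on either side. This proves (i) for $S$, and hence for $S^T$ and $\tilde S$.

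By (7) and (9), the column sums of $S$ are $1+O(\omega)$ at interior points. The row sums are one, and the noninterior points form a fraction $O(h)$ of the sample. This gives (ii) for continuous and for Lipschitz $\phi$. For general $\phi$, approximate in $L^2$ by a continuous function, and use (i) and the law of large numbers.

Since $S$ reproduces linear functions, (iii) follows from Taylor's formula. At interior $Z_i$ we use $\sum_jS_{ij}(Z_j-Z_i)^2=h^2\{\mu_2+O(\omega)\}$. At the other points the error for $\phi\in C^2$ is $O(h^2)$. ∎

**Lemma A.2** *For fixed $\ell$ and $d\ne k$,*

$$\|\Pi_d(\Pi_k-\Lambda_k)\|\le\epsilon_\ell+o(1). \tag{10}$$

*Let $T_d=JG_dJ$, where $G_d$ is $S_d$, $S_d^T$ or $\tilde S_d$. With probability tending to one, the map*

$$(u_d)_d\longmapsto\Big(u_d+T_d\sum_{k\ne d}u_k\Big)_d \tag{11}$$

*on $(\mathbb R^n)^D$ has an inverse of norm at most $C$.*

*Proof.* A step function $b$ in the range of $\Pi_k-\Lambda_k$ is empirically orthogonal to the coarse step functions. By (8), its population projection on them has norm $o(1)\|b\|$. Now (6) and (8) give (10).

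Let $\mathcal O$ be the block matrix with zero diagonal blocks and identity blocks elsewhere. Put $\mathcal T=\mathrm{diag}(T_d)$, $\mathcal L=\mathrm{diag}(J\Lambda_d)$ and $\mathcal R=\mathcal T-\mathcal L$. The map (11) is $I+\mathcal T\mathcal O$.

First suppose $(I+\mathcal L\mathcal O)u=y$. Then $u'=u-y$ lies in the range of $\mathcal L$. Taking inner products with $u'$ gives

$$\Big\|\sum_du_d'\Big\|^2=-\sum_d\langle u_d',(\mathcal Oy)_d\rangle.$$

By (5) and (8), the left side is at least $(\kappa/2)\sum_d\|u_d'\|^2$. Hence $\|(I+\mathcal L\mathcal O)^{-1}\|\le C$, with $C$ independent of $\ell$.

Lemma A.1(ii), applied to $G_k^T$ and the $\ell$ coarse indicators, gives $\|\Lambda_k(G_k-I)\|=o_p(1)$. With part (i), this yields

$$G_k-\Lambda_k=(\Pi_k-\Lambda_k)G_k+o_p(1).$$

Also $T_d=T_d\Pi_d+o(1)$. By (10), $\|T_d(T_k-J\Lambda_k)\|\le C\epsilon_\ell+o_p(1)$ for $d\ne k$. These are the only nonzero blocks of $\mathcal T\mathcal O\mathcal R$. Finally,

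$$(I+\mathcal T\mathcal O)(I-\mathcal R\mathcal O)=I+\mathcal L\mathcal O-\mathcal T\mathcal O\mathcal R\mathcal O.$$

For a sufficiently large fixed $\ell$, the right side has a bounded inverse. Since $\|\mathcal R\|\le C$, so does $I+\mathcal T\mathcal O$. ∎

### A.2 Proof of Theorem 2.2

Until the calculation of the bias, we allow either $G_d=S_d$ for all $d$ or $G_d=\tilde S_d$ for all $d$. Both preserve constants, so $T_d=JG_d$. By Lemma A.2, there are unique $n\times P$ arrays with

$$v_d=T_d^T\Big(J\mathbf X-\sum_{k\ne d}v_k\Big),\qquad w=J\mathbf X-\sum_dv_d. \tag{12}$$

Their columns are centered.

For any $y$, the equations $u_d=T_d(y-\sum_{k\ne d}u_k)$ also have a unique solution. Put $e=y-\sum_du_d$. From $u_d=T_d(e+u_d)$ and $v_d=T_d^T(w+v_d)$ we get $w^Tu_d=v_d^Te$, and hence $w^Ty=\mathbf X^TJe$.

Take $y=J(\mathbf Y-\mathbf X\hat\beta)$. Then (4) reduces to $Q\hat\beta=\langle w,\mathbf Y\rangle$, where $Q=\langle w,\mathbf X\rangle$. If $Q$ is invertible, the solution is unique and

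$$\hat\beta-\beta=Q^{-1}\Big\langle w,\sum_dm_d+\boldsymbol\varepsilon\Big\rangle,\qquad \mathrm{var}(\hat\beta|\mathbf X,\mathbf Z)=\frac{\sigma^2}nQ^{-1}\langle w,w\rangle Q^{-T}. \tag{13}$$

Write $v_d=Jg_d+\xi_d$ and $\xi=\sum_d\xi_d$. Substituting (2) into (12) gives $w=J\mathbf V-\xi$ and

$$\xi_d+T_d^T\sum_{k\ne d}\xi_k=\eta_d,\qquad \eta_d:=G_d^TJ\mathbf V+(G_d^T-I)Jg_d. \tag{14}$$

Since $w=(I-G_d^T)(w+v_d)$, we also have, for any $\phi$,

$$\langle w,\phi\rangle=\Big\langle J\mathbf V+Jg_d-\sum_{k\ne d}\xi_k,\ (I-G_d)\phi\Big\rangle. \tag{15}$$

By nesting, $\|\Pi_d\mathbf V\|$ is largest for the finest partition. By (8), each of its cells holds at least $n/(C\nu)$ observations. Because $\mathrm E(V|Z_d)=0$, the conditional mean of $\|\Pi_d\mathbf V\|^2$ given the $d$th covariates is at most $(C\nu/n)\,n^{-1}\sum_i\mathrm E(|V_i|^2|Z_{di})$. Thus

$$\|\Pi_d\mathbf V\|=o_p(1). \tag{16}$$

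The sample means of $V$ and $g_d$ are $O_p(n^{-1/2})$. Lemma A.1 and (16) now give $\|\eta_d\|=o_p(1)$, and Lemma A.2 gives $\|\xi_d\|=o_p(1)$. Therefore $\|w-\mathbf V\|=o_p(1)$, and both $Q$ and $\langle w,w\rangle$ converge to $\Sigma$. This proves existence, uniqueness and the variance statement.

For bandwidths that depend only on the covariates, $\sqrt n\langle w-\mathbf V,\boldsymbol\varepsilon\rangle$ has conditional second moment $\sigma^2\|w-\mathbf V\|^2=o_p(1)$. The central limit theorem for $V_i\varepsilon_i$ gives the normal limit.

Now take $G_d=S_d$ and $\phi=m_d$ in (15). For $m_d\in C^2$, Lemma A.1(iii) gives

$$\langle w,m_d\rangle=-\tfrac12\mu_2h_d^2\,\mathrm E\{(V+g_d)m_d''\}+o_p(h_d^2).$$

By (2), the expectation equals $\mathrm{cov}(g_d,m_d'')$. In the Hölder case, (15) and the Cauchy–Schwarz inequality give $O_p(h_d^s)$. Substitution in (13) completes the proof. ∎

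### A.3 Proof of Theorems 2.1 and 2.3

Put $\delta_d^2=h_d+1/(nh_d)$ and $\delta^2=\sum_d\delta_d^2$. Under (AS.V), $\omega=O(h+\rho)$. Steps 1 and 2 concern one coordinate. Since $\eta_d$ is linear in $X$, we may take $X$ scalar in those steps and recover the matrix statements by polarization.

**Step 1: expansion of $\eta_d$.** Define

$$\begin{aligned}\psi_i(z)&=\frac{V_iK_h(z-Z_i)+g(z)\{L_h(z-Z_i)-\mathrm EL_h(z-Z)\}}{f(z)},\qquad \zeta=\frac1n\sum_i\psi_i,\\ \chi(z)&=g(0)B(z/h)+g(1)B\{(1-z)/h\}.\end{aligned}$$

The $\psi_i$ are independent and centered, and

$$|\psi_i(z)|\le C(1+|V_i|)\{1+h^{-1}1(|z-Z_i|\le3h)\}. \tag{17}$$

We claim that

$$\|\eta_d-\zeta-\chi\|=o_p(\delta_d). \tag{18}$$

Removing $J$ from the definition of $\eta_d$ costs $O_p(n^{-1/2})=o_p(\delta_d)$. By (9), the norm of the difference between $S^T\mathbf V$ and the part of $\zeta$ involving $V$ has conditional second moment $O\{(\omega^2+h)/(nh)\}$, given the $d$th covariates. It remains to treat $(S^T-I)g$.

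Let $z=Z_j$ be interior. Put $\Delta(x)=\hat N(x)-\mathrm E\hat N(x)=O(\rho)$, and note that $N_1=\mathrm{diag}(1,\mu_2)$. For $|x-z|\le h$,

$$e_1^T\hat N(x)^{-1}=\frac{e_1^T}{f(z)}-\frac{e_1^T\Delta(x)N_1^{-1}}{f(z)^2}+O(h+\rho^2).$$

Consequently,

$$(S^Tg)_j=\frac{g(z)}{f(z)}\int K_h(z-x)\,dF_n(x)-\frac{g(z)}{f(z)^2}\int e_1^T\Delta(x)N_1^{-1}q_h(z-x)\,dF_n(x)+O(h+\rho^2).$$

Here $e_1^T\Delta(x)=\int q_h(y-x)^Td(F_n-F)(y)$. Since $K_1$ is odd,

$$\int q_h(y-x)^TN_1^{-1}q_h(z-x)\,dx=(K*K-\mu_2^{-1}K_1*K_1)_h(z-y).$$

Writing $F_n=F+(F_n-F)$ in both integrals, we obtain

$$(S^Tg)_j-g(z)=\frac{g(z)}{f(z)}\int L_h(z-y)\,d(F_n-F)(y)-\frac{g(z)}{f(z)^2}U(z)+O(h+\rho^2),$$

where

$$U(z)=\iint q_h(y-x)^TN_1^{-1}q_h(z-x)\,d(F_n-F)(y)\,d(F_n-F)(x).$$

We can write $U(z)=n^{-2}\sum_{i,l}k_z(Z_i,Z_l)$, where $k_z$ is centered in each argument and

$$|k_z(x,y)|\le C\{1+h^{-1}1(|x-z|\le2h)\}\{1+h^{-1}1(|y-z|\le2h)\}.$$

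By (7), the terms with $i=l$, $i=j$ or $l=j$ total $O(1/(nh))$. Given $Z_j$, the other terms form a degenerate U-statistic with second moment $O((nh)^{-2})$. Thus $U$ contributes $o_p(\delta_d)$ in norm.

For $z=Z_j<3h$, we have $\hat N(x)=f(0)N_{x/h}+O(\omega)$ on the relevant range of $x$. By (7),

$$(S^Tg)_j=g(0)\{1+B(z/h)\}+O(\omega).$$

The right endpoint is symmetric. These boundary errors contribute $O(h^{1/2}\omega)$ in norm. By (17), the restriction of $\zeta$ to noninterior points has expected squared norm $O(1/n)$. This proves (18).

**Step 2: size and shape of $\eta_d$.** Let $A=\int_0^1\zeta^2f$. The two parts of $\psi_i$ are uncorrelated, because $\mathrm E(V|Z_d)=0$. A change of variables gives $\mathrm EA=\{\Phi_d+o(1)\}/(nh)$. By (17),

$$\mathrm{var}(A)\le\frac1{n^3}\mathrm E\Big(\int\psi_1^2f\Big)^2+\frac2{n^2}\mathrm E\Big(\int\psi_1\psi_2f\Big)^2\le\frac{C(n^{-1}+h)}{(nh)^2}.$$

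Also $\int\chi^2f=h\Psi_d+o(h)$, while $\int\zeta\chi f$ has second moment $O(h/n)$. Since $\delta_d^2\ge2n^{-1/2}$,

$$\int(\zeta+\chi)^2f=\frac{\Phi_d}{nh}+h\Psi_d+o_p(\delta_d^2).$$

Let $\eta^*$ be the fine step function equal to $\zeta+\chi$ at the cell midpoints. Moving $z$ to its midpoint changes $\psi_i(z)$ by at most $C\rho$ times the bound in (17). It changes $\chi$ by $O(\rho)$ on a set of length $O(h)$. Hence $\zeta+\chi-\eta^*$ has expected squared norm $O(\rho^2\delta_d^2)$, both in $L^2(f)$ and empirically. For the empirical norm, condition on $Z_j$ and separate the summand $i=j$.

For a fixed coarse indicator $\phi$, the integral $\int\zeta\phi f$ is centered with variance $O(1/n)$, and $\int\chi\phi f=O(h)$. Applying (8) to $\eta^*$ and using (18), we conclude that, for every fixed $\ell$,

$$\langle\eta_d,\eta_d\rangle=\frac{\Phi_d}{nh_d}+h_d\Psi_d+o_p(\delta_d^2),\qquad \|(I-\Pi_d)\eta_d\|+\|\Lambda_d\eta_d\|=o_p(\delta_d). \tag{19}$$

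**Step 3: separation of the coordinates.** For $d\ne k$, (10) and (19) give

$$\|\Pi_d\eta_k\|\le\epsilon_\ell\|\eta_k\|+o_p(\delta).$$

Here $\|\eta_k\|=O_p(\delta)$ and $\ell$ is arbitrary, so $\|\Pi_d\eta_k\|=o_p(\delta)$. It follows that $\langle\eta_d,\eta_k\rangle=o_p(\delta^2)$ and, by Lemma A.1(i), that $\|T_d^T\eta_k\|=o_p(\delta)$.

Thus $(\eta_d)_d$ itself solves (14) up to an error $o_p(\delta)$. Lemma A.2 gives $\|\xi_d-\eta_d\|=o_p(\delta)$. Together with (16) and (19), this yields

$$\langle\xi,\xi\rangle=\sum_d\langle\eta_d,\eta_d\rangle+o_p(\delta^2),\qquad E_1:=\langle\xi,J\mathbf V\rangle=o_p(\delta). \tag{20}$$

**Step 4: the variance.** Put $\Sigma_n=\langle J\mathbf V,J\mathbf V\rangle$ and $E_2=\sum_d\langle w,g_d\rangle$. Then $Q-E_2=\Sigma_n-E_1$, and direct multiplication shows that

$$\langle w,w\rangle=(Q-E_2)\Sigma_n^{-1}(Q-E_2)^T+\langle\xi,\xi\rangle-E_1\Sigma_n^{-1}E_1^T.$$

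By Section A.2, $Q\to\Sigma$ and $E_2\to0$ in probability. Therefore

$$Q^{-1}\langle w,w\rangle Q^{-T}=\Sigma_n^{-1}+\Sigma^{-1}\langle\xi,\xi\rangle\Sigma^{-1}+o_p(\delta^2)+O_p(|E_2|). \tag{21}$$

By (15) and Lemma A.1(iii), $E_2=o_p(\sum_dh_d)=o_p(\delta^2)$. Combining (13) with (19)–(21) proves Theorem 2.3, and with it the expansion in Theorem 2.1.

**Step 5: positivity of $R(B)$.** For $0\le a\le1$, reproduction of linear functions gives $\int_0^2t\,e_1^TN_a^{-1}q(t-a)\,dt=a$. For $a\ge1$, we have $e_1^TN_a^{-1}q=K$. Hence

$$\int_0^2t\{1+B(t)\}\,dt=\frac12+\int K(u)\int_1^{2-u}(a+u)\,da\,du=2-\frac{\mu_2}2.$$

So $\int_0^2tB(t)\,dt=-\mu_2/2$, and the Cauchy–Schwarz inequality gives $R(B)\ge3\mu_2^2/32$. ∎

### A.4 Proof of Theorem 2.4

Existence, uniqueness and (13)–(16) were proved in Section A.2 for $G_d=\tilde S_d$. Now put $\delta=n^{1/2}\tau$. The arithmetic–geometric mean inequality gives

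$$h^2\le h^{1/4}\delta,\qquad h^2n^{-1/2}\le h^{1/4}\tau. \tag{22}$$

By Lemma A.1, $\|(I-\tilde S_d)g_d\|=O(h^2)$. Define $\zeta$ as in Step 1, with $\tilde K$ in place of $K$ and without the term in $L$. The argument given there for $S^T\mathbf V$, now using the second formula in (9), shows that

$$\|\eta_d-\zeta\|=o_p\{(nh)^{-1/2}\}+O(h^2)=o_p(\delta).$$

Steps 2 and 3 apply with $\chi=0$ and the present $\delta$. They give (20), and hence (21), with

$$\langle\eta_d,\eta_d\rangle=\frac{R(\tilde K)}{nh_d}\int_0^1\mathrm E(VV^T|Z_d=z)\,dz+o_p(\delta^2).$$

Lemma A.2 also gives

$$\|\xi_d\|=O_p\{(nh)^{-1/2}+h^2\}. \tag{23}$$

For a $C^2$ function $\phi$ of $Z_d$, put $r_\phi=(I-\tilde S_d)\phi$. This vector is centered, depends only on the $d$th covariates, and has norm $O(h^2)$. Equation (15) becomes

$$\langle w,\phi\rangle=\langle(I-S_d)g_d,(I-S_d)\phi\rangle+\langle\mathbf V,r_\phi\rangle-\sum_{k\ne d}\langle\xi_k,r_\phi\rangle. \tag{24}$$

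The middle term has conditional second moment $O(h^4/n)$.

For $\phi=g_d$, the first term is $O(h^4)$ and the last is $O_p(h^2\delta)$. By (22) and $n^{-1/2}\le h^{1/2}\delta$, all three terms are $o_p(\delta^2)$. Thus $E_2=o_p(\delta^2)$, and (21) gives the variance formula.

For $\phi=m_d$, Lemma A.1(iii) shows that the first term is $\frac14\mu_2^2h_d^4\,\mathrm E(g_d''m_d'')+o_p(h^4)$. The middle term is $o_p(\tau)$ by (22). Applying Lemma A.1(iii) to $m_d$, and then part (ii) to $m_d''$, gives

$$\|r_{m_d}\|=O\{h^2(h^{1/2}+\rho_d)\}.$$

By (23), the last term in (24) is therefore

$$O_p\{h^2n^{-1/2}+hn^{-1}(\log n)^{1/2}+h^4(h^{1/2}+\rho_d)\}=o_p(\tau).$$

The bias formula follows from (13). ∎

### A.5 Proof of Corollaries 3.1 and 3.2

Put $x_d=h_d/h_d^*$. Since every $a_d$ and $b_d$ is positive, Theorem 2.3 gives, uniformly over $\mathcal H_n$,

$$\mathrm{var}(c^T\hat\beta|\mathbf X,\mathbf Z)-c^T\Omega_nc=\{1+o_p(1)\}\,\sigma^2n^{-3/2}\sum_d(a_db_d)^{1/2}(x_d+x_d^{-1}).$$

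The squared bias is nonnegative. By Theorem 2.2, it is $O_p(n^{-2})$ when the $x_d$ are bounded. Compare either minimizer with the grid point at which all $x_d\to1$. Since $x+x^{-1}$ has its unique minimum at $x=1$, Corollary 3.1 follows.

Under the conditions of Corollary 3.2, the conditional bias is uniformly $o_p(n^{-1/2})$. By (19) and (20), or by (23), $\|\xi\|^2=O_p(n^{-\gamma})$ uniformly. Hence

$$\mathrm E\Big(\max_{\mathcal H_n}n|\langle\xi,\boldsymbol\varepsilon\rangle|^2\,\Big|\,\mathbf X,\mathbf Z\Big)\le\sigma^2\sum_{\mathcal H_n}\|\xi\|^2=o_p(1).$$

By (13), the estimation error multiplied by $\sqrt n$ equals $\Sigma^{-1}n^{-1/2}\sum_iV_i\varepsilon_i+o_p(1)$, uniformly over $\mathcal H_n$. The leading term does not involve the bandwidths, which proves the corollary. ∎
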